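# From Full History to Bounded Replay: The Memory Cost of Cumulative Curvature in Adversarial Online Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Charikar, Pabbaraju and Tewari (2026) showed that non-convex losses admit fast regret rates once their cumulative sums become strongly convex. Their algorithm minimizes over the entire history in every round. We determine, up to logarithmic factors, how many past losses must be kept when the losses arrive in adversarial order.

Suppose that the losses are $\beta$-smooth and that the first $t$ of them sum to a $\mu t$-strongly convex function, and let $\kappa=\beta/\mu$. We give a gradient method with optimal $O(\log T)$ regret that stores $\widetilde O(\kappa^2)$ losses, independently of the horizon and the dimension. Every learner that stores at most $c\kappa^2$ losses has linear regret, even if it can minimize perturbed combinations of them exactly. More generally, we characterize the minimax regret as a function of the buffer size $m$ and the curvature schedule. Without smoothness it is $\Theta(T/\sqrt m)$ for linearly growing curvature and all $m\le cT$, so any improvement on $\sqrt T$ requires a constant fraction of the history.

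## 1 Introduction

The classical rates of online convex optimization require no access to past losses. Online gradient descent discards each loss after one gradient evaluation. It has regret $O(\sqrt T)$ for convex losses (Zinkevich, 2003) and $O(\log T)$ for strongly convex ones (Hazan et al., 2007), and adaptive step sizes give the rates in between (Bartlett et al., 2007).

Charikar et al. (2026) obtained the same range of rates for non-convex losses $f_t$, in terms of the curvature of $F_t=f_1+\dots+f_t$ alone. Their algorithm, AdaFTPL, passes all of $F_t$ to an optimization oracle in every round. Yet one of their main motivations is continual learning, where only a small replay buffer of old data is available. This leads to the following question:

> *How many past losses must a learner keep in order to benefit from cumulative curvature?*

One might expect the answer to grow with $T$. The usual follow-the-leader analysis needs the minimizer of $F_t$ to accuracy about $1/t$, while a sample of $m$ losses locates it only to accuracy about $1/\sqrt m$. Gradients recorded earlier can go out of date, because the adversary can move the minimizer a constant distance whenever $t$ doubles. We show that this expectation is right for Lipschitz losses and wrong for smooth ones.

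Our contributions are the following.

- **Optimal regret from a bounded buffer.** For smooth losses we attain the optimal curvature-adaptive regret with $\widetilde O(\kappa^2)$ stored losses and no oracle. Neither the regret nor the number of stored losses depends on the dimension. In the long run the method evaluates $O(\log 2\kappa)$ gradients per round (Theorem 1).
- **The trade-off below the threshold.** For smaller buffers we determine the minimax regret in all parameters, up to a polylogarithmic factor in $m$. Without smoothness the bounds match up to constants (Theorems 2 and 3, Corollary 5).
- **An oracle does not replace memory.** The lower bound persists when the learner can apply an exact offline oracle to the losses it has kept (Theorem 4).

Throughout, the adversary is oblivious and the cumulative losses are convex. No convexity is required of an individual loss, or of a sum over a window that does not start at round 1.

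## 2 Related Works

**Cumulative curvature.** Agarwal et al. (2019) and Suggala and Netrapalli (2020) established oracle-based regret bounds for non-convex losses. Charikar et al. (2026), the closest earlier work, made these bounds adaptive to cumulative curvature. They also proved the unlimited-memory lower bound that we use as a benchmark. Kar et al. (2014) used the fact that the regularized leader needs only convex prefix sums.

Garber et al. (2020) and Sherman et al. (2021) obtain polylogarithmic regret for non-convex losses with a strongly convex average, presented in random order. The latter also resample past losses. In random order, fresh losses are representative of old ones, and our setting has no such property.

**Memory in continual learning.** Regularization methods summarize the past by a quadratic penalty (Kirkpatrick et al., 2017). Knoblauch et al. (2020) and Chen et al. (2022) prove memory lower bounds for retaining performance on all earlier tasks. Mavrothalassitis et al. (2024) track the minimizers of prefix sums with few gradient calls, assuming individually strongly convex losses and access to the whole history. These works do not study regret as a function of buffer size.

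**Techniques.** We use reservoir sampling (Vitter, 1985), the recursive gradient estimator of Nguyen et al. (2017), and the balancing rule of Bartlett et al. (2007). Tree-structured variance reduction appears in private optimization (Asi et al., 2021). Our solver is a relative-error counterpart of the small-gradient methods of Allen-Zhu (2018) and Foster et al. (2019). The lower bound hides directions in flat regions, as in Woodworth and Srebro (2016), and switches noise off with smooth gates, as in Arjevani et al. (2023).

## 3 Adaptive Tree Replay

**Problem setup.** Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with Euclidean diameter at most $D$ and projection $\Pi$. The losses are fixed in advance, continuously differentiable, and satisfy $\|\nabla f_t\|\le L$ on $\mathcal X$. They are $\beta$-smooth, meaning that $\nabla f_t$ is $\beta$-Lipschitz. We write $\beta=\infty$ when no smoothness bound is assumed. The regret is
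$$\mathrm{Regret}_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal X}F_T(x).$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Curvature.** Each $F_t$ is $s_t$-strongly convex, where $0=s_0\le s_1\le s_2\le\cdots$ and $F_0=0$. As in Charikar et al. (2026), the learner is told $s_t$ after round $t$. Define
$$\Psi_T(\gamma)=D^2\gamma+\sum_{t=1}^T\frac{L^2}{s_t+\gamma},\qquad \mathrm{OPT}_T=\inf_{\gamma>0}\Psi_T(\gamma).$$

**Replay buffer.** A learner with buffer size $m$ holds a set $\mathcal M_{t-1}$ of at most $m$ past rounds. After playing $x_t$, it may query values and gradients of the losses indexed by $\mathcal M_{t-1}\cup\{t\}$, anywhere in $\mathcal X$. It then retains $\mathcal M_t\subseteq\mathcal M_{t-1}\cup\{t\}$. It may remember every answer and compute without restriction.

**The tree.** Assume $0<\beta<\infty$, fix $\kappa\ge1$, and put
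$$\mu=\frac\beta\kappa,\qquad h=\lceil\log_2 8\kappa\rceil,\qquad \delta_k=\frac{\mu2^k}{2h+4},\qquad p_k=\Big\lfloor\frac{\delta_k}{2\beta}\Big\rfloor .$$
Let $\gamma_{-1}=0$. After round $2^k$, let $\gamma_k$ be the least number satisfying
$$\lambda_k:=s_{2^k}+\gamma_k\ge\mu2^k,\qquad(\gamma_k-\gamma_{k-1})D^2\ge L^22^k/\lambda_k.\tag{1}$$

The nodes of the tree are intervals of rounds, and the root is $(1,\infty)$. The node $(2^k,\infty)$ has *type* $(k,0)$. Its children are $(2^k,2^{k+1}]$, of type $(k,1)$, and $(2^{k+1},\infty)$. A bounded node of type $(k,\ell)$ is a leaf if it is a singleton or $\ell=h+1$. Otherwise its two halves are its children, of type $(k,\ell+1)$.

A node of type $(k,\ell)$ has *weight*
$$\nu=\nu^+-\gamma_k,\qquad \nu^+=\sum_{j<k}\delta_j+\ell\delta_k .$$
Since $\nu^+\le(h+2)\delta_k=\mu2^k/2$, we have
$$s_t-\nu\ge\lambda_k/2\ge(h+2)\delta_k\qquad\text{for all }t\ge2^k.\tag{2}$$

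Each node also receives an *anchor* $z\in\mathcal X$. Define the penalty
$$P_{t,\nu}(u,z)=F_t(u)-F_t(z)-\langle\nabla F_t(z),u-z\rangle-\tfrac\nu2\|u-z\|^2 .$$
An internal node with anchor $z$, weight $\nu$ and left child $(a,b]$ has the objective
$$\Phi(x)=\sum_{a<t\le b}f_t(x)+P_{a,\nu}(x,z).\tag{3}$$

> **Algorithm 1 (TreeReplay).**
>
> 1. Play any $x_1$ and make it the root's anchor. Each left child inherits its parent's anchor.
> 2. For each type $(k,\ell)$ with $\ell\le h$, keep $N=O(\kappa^2h^3)$ slots during rounds $p_k<t\le2^{k+1}$. Each slot independently replaces its content by $f_t$ with probability $1/(t-p_k)$.
> 3. In a leaf of type $(k,\ell)$ with anchor $z$, first play $z$. Within the leaf, update
> $$x_{t+1}=\Pi\Big(x_t-\tfrac4{\lambda_k}\big(\nabla f_t(x_t)+\beta(x_t-z)\big)\Big).$$
> 4. At an internal node with left child $(a,b]$, accumulate $\nabla\Phi(z)=\sum_{a<t\le b}\nabla f_t(z)$. After round $b$, run the solver of Lemma 7 on $\Phi-P_{p_k,0}(\cdot,z)$, using the slots of the node's type as samples. The output is the right child's anchor.

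**Theorem 1 (TreeReplay regret).** *Algorithm 1 stores $O(\kappa^2\log^5 2\kappa)$ losses, and for every $T$,*
$$\mathbb E[\mathrm{Regret}_T]\le LD+9\inf\big\{\Psi_T(\gamma):\ \gamma\ge0,\ \ s_t+\gamma\ge\beta t/\kappa\ \text{ for all }t\le T\big\}.$$
*It evaluates $O(T\log2\kappa+\kappa^3\log^3(2\kappa)\log T)$ gradients in total.*

In particular, if $s_t\ge\mu t$, the expected regret is at most $LD+9(L^2/\mu)(1+\log T)$. Appendix A contains the proof.

**Proof sketch.** At a node starting after round $a$, we compete with comparators $u$ that pay the penalty $P_{a,\nu}(u,z)$. Children have a weight larger by $\delta_k$, so they solve a slightly harder problem than their parent. Combining their guarantees leaves a surplus of $\frac{\delta_k}2\|z'-z\|^2$, where $z'$ is the new anchor.

The gradient of $\Phi$ at $z$ is known exactly, so by smoothness the sampling error at $z'$ scales with $\|z'-z\|$. With $\widetilde O(\kappa^2)$ samples the surplus pays for this error, however far the anchor moves. Finally, an anchor depends only on the samples used by its ancestors. All nodes of one type can therefore share a sample, without any uniform convergence argument.

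### 3.1 Losses without smoothness

Without smoothness, we re-estimate the regularized leader at the end of each block of rounds. Section 4 shows that this simple method is optimal.

**Theorem 2 (Blocked replay).** *For any $\beta\le\infty$, $m\ge1$ and $\gamma>0$, there is a learner with buffer size $m$, making at most $m$ queries per round, for which*
$$\mathbb E[\mathrm{Regret}_T]\le\frac{D^2\gamma}2+66L^2\sum_{t=1}^T\frac{1+t/\sqrt m}{s_t+\gamma}.$$

## 4 Lower Bound

Call the schedule *regular* if $s_t/t$ is non-increasing and $s_1\le\frac12\min\{\beta,L/D\}$. This includes $s_t=\mu t^\alpha$ for $0\le\alpha\le1$ and small enough $\mu\ge0$. Regularity implies $s_t-s_{t-1}\le s_1$.

Fix any budget of $q\ge2m$ queries per round, and define
$$\mathfrak R_T(m)=\sup_{d,\mathcal X}\ \inf_{\mathcal A}\ \sup_{f_{1:T}}\ \mathbb E[\mathrm{Regret}_T].$$
Here $\mathcal A$ has buffer size $m$ and knows the schedule. Put $\kappa_T=\beta T/s_T\in[2,\infty]$ and
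$$M_T(m)=T\cdot\min\left\{\frac{\beta D^2}{\sqrt m},\ \frac{LD}{m^{1/4}},\ \frac{L^2T}{s_T\sqrt m}\right\}.$$

**Theorem 3 (Buffer-specific lower bound).** *For every regular schedule and $1\le m\le c\min\{\kappa_T^2,T\}$, we have $\mathfrak R_T(m)\ge cM_T(m)$. Dimension $O(\sqrt m\log(qT))$ suffices.*

The dimension is logarithmic in $q$. The bound therefore covers learners that record gradients, Hessians or other local summaries at polynomially many points before discarding a loss.

The construction plants about $\sqrt m$ shallow valleys in the cumulative loss. The entrance of a valley is disclosed only after the planting losses have passed, and $m$ stored losses are too noisy to show where it leads. Later losses place a concave reward at its far end, which the comparator collects and the learner cannot find.

Now give the learner a stronger form of the oracle used by AdaFTPL. A *global query* specifies real weights $c_t$ on the accessible losses, a real $\gamma$ and a vector $\sigma$. It returns an exact minimizer over $\mathcal X$ of
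$$\sum_tc_tf_t(x)+\gamma\|x\|^2-\langle\sigma,x\rangle,$$
with ties broken by the adversary.

**Theorem 4 (Lower bound with an oracle).** *For every regular schedule, $T\ge2$ and $1\le m\le c\min\{\kappa_T^2,T/\log T\}$, the lower bound $cM_T(m)$ holds even if any of the learner's queries may be global. Dimension $O(m\log(qT))$ suffices.*

**Corollary 5 (Minimax regret).** *Let the schedule be regular.*

1. *If $m\ge C\kappa_T^2\log^5\kappa_T$, then $\mathfrak R_T(m)=\Theta(\mathrm{OPT}_T)$.*
2. *If $1\le m\le c\min\{\kappa_T^2,T\}$, then*
$$c\big(\mathrm{OPT}_T+M_T(m)\big)\le\mathfrak R_T(m)\le C\big(\mathrm{OPT}_T+M_T(m)\log^{5/2}2m\big).$$
*The logarithm can be omitted when $\beta=\infty$.*

These results are proved in Appendix B. For fixed $L,D,\beta$ and $\mu>0$, they give the following rates.

| Losses | Curvature $s_t$ | Buffer threshold | Regret below it | Regret above it |
|---|---|---|---|---|
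| smooth | $\mu t$ | $\widetilde\Theta(\beta^2/\mu^2)$ | $\Theta(T)$ | $\Theta(\log T)$ |
| smooth | $\mu t^\alpha$, $\frac12<\alpha<1$ | $\widetilde\Theta(T^{2-2\alpha})$ | $\widetilde\Theta(T/\sqrt m)$ | $\Theta(T^{1-\alpha})$ |
| smooth | $0$ | none below $cT$ | $\widetilde\Theta(T/\sqrt m)$ | – |
| Lipschitz | $\mu t$ | none below $cT$ | $\Theta(T/\sqrt m)$ | – |
| Lipschitz | $0$ | none below $cT$ | $\Theta(T/m^{1/4})$ | – |

## 5 Conclusion

For smooth losses, about $\kappa^2$ stored losses give the same regret as the entire history, and substantially fewer give linear regret. For Lipschitz losses, fast rates require a buffer of size $\Omega(T)$. We leave open the factor $\log^5\kappa$ at the threshold, the range $cT<m<T$ without smoothness, and adversaries that react to the learner's random choices.

## A Proofs from Section 3

Let $\mathrm{res}_\Phi(x)$ be the least $r\ge0$ such that $\langle\nabla\Phi(x),x-u\rangle\le r\|x-u\|$ for all $u\in\mathcal X$. Adding a vector $e$ to $\nabla\Phi(x)$ changes this residual by at most $\|e\|$. If $\Phi$ is $\delta$-strongly convex with minimizer $x^*$, then $\delta\|x-x^*\|\le\mathrm{res}_\Phi(x)$.

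Define the penalized regret
$$R((a,b],z,\nu)=\sup_{u\in\mathcal X}\Big\{\sum_{a<t\le b}\big(f_t(x_t)-f_t(u)\big)-P_{a,\nu}(u,z)\Big\}.$$
It is non-decreasing and $D^2/2$-Lipschitz in $\nu$.

**Lemma 6 (Splitting).** *Let $a<b<b'$, $\delta>0$ and $z,z'\in\mathcal X$, and let $\Phi$ be as in (3). For any plays,*
$$R((a,b'],z,\nu)\le R((a,b],z,\nu+\delta)+R((b,b'],z',\nu+\delta)+\frac{\mathrm{res}_\Phi(z')^2}{2\delta}-\frac\delta2\|z'-z\|^2.$$

*Proof.* Call the first two terms on the right $R_1$ and $R_2$. Use the comparator $z'$ in $R_1$ and an arbitrary $u$ in $R_2$. This gives
$$\sum_{a<t\le b'}f_t(x_t)\le R_1+R_2+\Phi(z')+P_{b,\nu}(u,z')+\sum_{b<t\le b'}f_t(u)-\tfrac\delta2\|z'-z\|^2-\tfrac\delta2\|u-z'\|^2 .$$
The function $\Phi$ differs from $F_b-\frac\nu2\|\cdot\|^2$ by an affine function. Hence
$$\Phi(z')+P_{b,\nu}(u,z')=\Phi(u)+\langle\nabla\Phi(z'),z'-u\rangle\le\Phi(u)+\frac{\mathrm{res}_\Phi(z')^2}{2\delta}+\frac\delta2\|u-z'\|^2 .$$
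Substitute, expand $\Phi(u)$ by (3), and take the supremum over $u$. ∎

**Lemma 7 (Relative-error solver).** *Let $\Phi=\psi+\frac\gamma2\|\cdot-z\|^2$ be $\delta$-strongly convex on $\mathcal X$, where $\gamma\ge0$ and $z\in\mathcal X$. Suppose we know $\nabla\psi(z)$ and can draw independent $B$-smooth functions $\hat\psi$, with $B\ge\delta$, such that*
$$\mathbb E[\nabla\hat\psi(x)-\nabla\hat\psi(y)]=\nabla\psi(x)-\nabla\psi(y)\qquad\text{for all }x,y\in\mathcal X.$$
*Then $O((B/\delta)^2\log(2B/\delta))$ samples, each queried twice, yield $z'\in\mathcal X$ with*
$$\mathbb E\,\mathrm{res}_\Phi(z')^2\le\tfrac14\delta^2\,\mathbb E\|z'-z\|^2 .$$

*Proof.* **The method.** Put $\theta=\delta^2/(512B^2)$ and $\eta_0=\theta/\delta$. For $i\ge1$ let $\tau_i=\sum_{j<i}\eta_j$ and $\eta_i=\theta\tau_i$. Let $n$ be the first index with $\tau_n\ge32/\delta$. Then $n=O(\theta^{-1}\log\theta^{-1})$, $\tau_n\le64/\delta$, and $\eta_i\le\delta/B^2$ for $i<n$.

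Start from $y_0=z$ and $v_0=\nabla\psi(z)$. For $0\le i<n$, set
$$y_{i+1}=\arg\min_{x\in\mathcal X}\Big\{\langle v_i,x\rangle+\frac\gamma2\|x-z\|^2+\frac{\|x-y_i\|^2}{2\eta_i}\Big\},$$
$$v_{i+1}=v_i+\nabla\hat\psi_i(y_{i+1})-\nabla\hat\psi_i(y_i).$$
Here $\hat\psi_0$ is an average of $\lceil1/\theta\rceil$ samples, and each later $\hat\psi_i$ is one fresh sample. Output $z'=y_{i+1}$, with $i\in\{1,\dots,n-1\}$ drawn with probability proportional to $\eta_i^2$.

**One step.** Write $\Delta_i=y_{i+1}-y_i$ and $e_i=v_i-\nabla\psi(y_i)$, and define
$$\Phi_i(x)=\Phi(x)+\sum_{j=1}^i\langle e_j-e_{j-1},x-y_j\rangle .$$
The errors $e_i$ form a martingale, and $y_j$ is determined before its $j$th increment is drawn. Thus $\mathbb E\Phi_i(u)=\Phi(u)$ for fixed $u$. Also $\nabla\Phi_i=\nabla\Phi+e_i$ and $\Phi_{i+1}(y_{i+1})=\Phi_i(y_{i+1})$.

Optimality of $y_{i+1}$ gives, for all $u\in\mathcal X$,
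$$\langle\nabla\Phi_i(y_{i+1}),y_{i+1}-u\rangle\le\big\langle\nabla\psi(y_{i+1})-\nabla\psi(y_i)-\Delta_i/\eta_i,\ y_{i+1}-u\big\rangle.\tag{4}$$
The function $\psi$ is $B$-smooth. By strong convexity, Young's inequality and $\eta_i\le\delta/B^2$,
$$\begin{aligned}\Phi_i(y_{i+1})-\Phi_i(u)&\le\frac{B^2\|\Delta_i\|^2}{2\delta}+\frac{\|y_i-u\|^2-\|y_{i+1}-u\|^2-\|\Delta_i\|^2}{2\eta_i}\\&\le\frac{\|y_i-u\|^2-\|y_{i+1}-u\|^2}{2\eta_i}.\end{aligned}\tag{5}$$

**The accumulated error.** Let $x^*$ minimize $\Phi$, and put
$$r=\|x^*-z\|,\qquad V=\sum_{i=1}^{n-1}\mathbb E\|\Delta_i\|^2,\qquad W=\mathbb E\|e_n\|^2,\qquad \varepsilon_i=\mathbb E\Phi_i(y_i)-\Phi(x^*).$$
Taking $i=0$ and $u=x^*$ in (5) shows that $\|\Delta_0\|\le2r$. Orthogonality of martingale increments then gives $W\le B^2(4\theta r^2+V)$.

Taking $u=y_i$ in (5) gives $\varepsilon_i-\varepsilon_{i+1}\ge\mathbb E\|\Delta_i\|^2/(2\eta_i)$. Taking $u=x^*$ and summing by parts gives
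$$\frac{r^2}2\ge\sum_{i=0}^{n-1}\eta_i\varepsilon_{i+1}=\tau_n\varepsilon_n+\sum_{i=1}^{n-1}\tau_i(\varepsilon_i-\varepsilon_{i+1})\ge\tau_n\varepsilon_n+\frac V{2\theta}.$$
By strong convexity,
$$\varepsilon_n=\mathbb E\big[\Phi(y_n)-\Phi(x^*)+\langle e_n,y_n-x^*\rangle\big]\ge-W/(2\delta).$$
Therefore $V\le\theta r^2+\theta\tau_nW/\delta\le\theta r^2+\frac18(4\theta r^2+V)$. It follows that $V\le2\theta r^2$ and $W\le6\theta B^2r^2$.

**The output.** By (4), $\mathrm{res}_\Phi(y_{i+1})\le2\|\Delta_i\|/\eta_i+\|e_i\|$. Since $\tau_{i+1}^2-\tau_i^2\le3\eta_i^2/\theta$ for $i\ge1$, we have $\sum_{i=1}^{n-1}\eta_i^2\ge256\theta/\delta^2$. Hence
$$\mathbb E\,\mathrm{res}_\Phi(z')^2\le\frac{8V\delta^2}{256\,\theta}+2W\le\frac{\delta^2r^2}{10}.$$
Insert $r^2\le2\mathbb E\|z'-z\|^2+2\mathbb E\,\mathrm{res}_\Phi(z')^2/\delta^2$ and rearrange. ∎

**Lemma 8 (Leaves).** *A leaf $I$ of type $(k,\ell)$, with anchor $z$ and weight $\nu$, satisfies $R(I,z,\nu)\le4L^2|I|/\lambda_k$.*

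*Proof.* Write $\lambda=\lambda_k$. By (2), the penalty is at least $\frac\lambda4\|u-z\|^2$. For a singleton, $L\|u-z\|-\frac\lambda4\|u-z\|^2\le L^2/\lambda$ proves the claim.

Otherwise $|I|=2^{k-h}$, so $\beta|I|\le\lambda/8$. The algorithm runs online gradient descent with step $4/\lambda$ on the convex functions $f_t+\frac\beta2\|\cdot-z\|^2$. The standard regret bound for that method gives
$$\sum_{t\in I}\big(f_t(x_t)-f_t(u)\big)\le\Big(\frac\lambda8+\frac{\beta|I|}2\Big)\|u-z\|^2+\frac{4L^2|I|}\lambda+\Big(\frac{4\beta^2}\lambda-\frac\beta2\Big)\sum_{t\in I}\|x_t-z\|^2 .$$
The first coefficient is at most $\lambda/4$, and the last is non-positive. ∎

### Proof of Theorem 1

**Each split has non-positive expected cost.** Consider an internal node of type $(k,\ell)$ with left child $(a,b]$. Its anchor $z$ depends only on the slots and solver coins used by its proper ancestors, none of which has type $(k,\ell)$. Conditionally on $z$, its slots after round $b$ therefore hold independent uniform indices $j\in(p_k,b]$.

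Let $\widetilde\Phi=\Phi-P_{p_k,0}(\cdot,z)$. By (2) and $\beta p_k\le\delta_k/2$, this function is $\delta_k$-strongly convex. Write it as $\psi+\frac{\gamma_k}2\|\cdot-z\|^2$. Then $\nabla\psi(z)$ is the accumulated gradient, and the samples
$$\hat\psi=(b-p_k)f_j-\tfrac{\nu^+}2\|\cdot-z\|^2$$
satisfy Lemma 7 with $B=3\beta2^k$. Since $B/\delta_k=O(\kappa h)$, a sample of size $N=O(\kappa^2h^3)$ suffices.

Moreover, $\|\nabla\Phi(z')-\nabla\widetilde\Phi(z')\|\le\frac{\delta_k}2\|z'-z\|$. Thus
$$\mathbb E\,\mathrm{res}_\Phi(z')^2\le2\,\mathbb E\,\mathrm{res}_{\widetilde\Phi}(z')^2+\tfrac12\delta_k^2\,\mathbb E\|z'-z\|^2\le\delta_k^2\,\mathbb E\|z'-z\|^2 .$$
So the last two terms in Lemma 6, with $\delta=\delta_k$, have non-positive total expectation.

**Summing over the tree.** The case $T=1$ is immediate. Otherwise, intersect all nodes with $[1,T]$, and let $k_*$ be the last $k$ with $2^k<T$. Since $f_1(x_1)-f_1(u)+P_{1,0}(u,x_1)\le LD$,
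$$\mathrm{Regret}_T\le LD+\gamma_0D^2/2+R((1,T],x_1,-\gamma_0).$$
Apply Lemma 6 recursively. If a right child is empty, use monotonicity in $\nu$ instead.

Every child has its parent's weight plus $\delta_k$, except that the weight of $(2^{k+1},\infty)$ is further reduced by $\gamma_{k+1}-\gamma_k$. This reduction costs at most $(\gamma_{k+1}-\gamma_k)D^2/2$. Lemma 8 and (1) now give
$$\mathbb E[\mathrm{Regret}_T]\le LD+\frac{\gamma_{k_*}D^2}2+4\sum_{k\le k_*}\frac{L^22^k}{\lambda_k}\le LD+\frac92\gamma_{k_*}D^2 .$$

Let $\gamma$ be feasible in the statement. Whenever $\gamma_k>\gamma$, the first constraint in (1) is slack, so the second is an equality. Hence
$$\gamma_{k_*}D^2\le\gamma D^2+\sum_{k\le k_*}\frac{L^22^k}{s_{2^k}+\gamma}\le2\Psi_T(\gamma).$$
The last step compares term $k$ with the rounds in $(2^{k-1},2^k]$.

**Resources.** At time $t$, only $O(h)$ values of $k$ satisfy $p_k<t\le2^{k+1}$. The buffer therefore has $O(h^2N)=O(\kappa^2h^5)$ slots. Each round uses at most $h+2$ gradients of the current loss and at most one solver call, which uses $2N$ gradients. There are at most $2^h$ solver calls for each $k$. ∎

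### Proof of Theorem 2

Let $G_t=F_t+\frac\gamma2\|\cdot-x_1\|^2$. It has strong convexity $\lambda_t=s_t+\gamma$ and a minimizer $u_t$. Put $t_0=0$ and $t_{j+1}=t_j+n_j$, where $n_j=1+\lfloor t_j/\sqrt m\rfloor$. Keep $m$ independent uniform reservoir slots, and play a single point $z_j$ throughout $(t_j,t_{j+1}]$, starting with $z_0=x_1$.

We use the following result (Bubeck, 2015, Theorem 6.2). For a $\lambda$-strongly convex function with unbiased stochastic gradients of norm at most $B$, projected SGD with $m$ samples and weighted averaging has expected suboptimality at most $2B^2/(\lambda m)$.

At $t=t_j$, optimality gives $\|u_t-x_1\|\le tL/\gamma$. Run SGD from $x_1$ on the intersection of $\mathcal X$ with this ball. The stochastic gradients $t\nabla f_i(x)+\gamma(x-x_1)$ have norm at most $2tL$ there. Since $t_j/\sqrt m\le2n_{j-1}$, the suboptimality $\varepsilon_j$ of the output $z_j$ satisfies
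$$\mathbb E\varepsilon_j\le32L^2n_{j-1}^2/\lambda_{t_j},\qquad\varepsilon_0=0 .$$

Let $(a,b]$ be block $j$, truncated at $T$, and put $\Gamma_j=G_b(z_j)-G_b(u_b)$. The loss on this block is at most $\Gamma_j+G_b(u_b)-G_a(u_a)$. Lipschitzness and strong convexity give $\Gamma_j\le\varepsilon_j+(b-a)L\sqrt{2\Gamma_j/\lambda_b}$, and therefore
$$\Gamma_j\le2\varepsilon_j+2L^2(b-a)^2/\lambda_b.$$
Telescope, charge each $\varepsilon_j$ to the preceding block, and use $(b-a)^2/\lambda_b\le\sum_{a<t\le b}(1+t/\sqrt m)/\lambda_t$. ∎

## B Proofs from Section 4

All functions constructed below have Lipschitz gradients. Hessian bounds hold almost everywhere, which suffices for smoothness and convexity.

### B.1 Proof of Theorem 3

#### Step 1: A product that vanishes near the origin

Fix a $C^\infty$ function $\omega:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0<\epsilon\le1/10$, define
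$$\rho(b)=(|b|-\epsilon)_+^2,\qquad\chi(p)=\omega\Big(\frac{\log p}{\log\epsilon^2}\Big),\qquad\chi(0)=0,$$
$$\Lambda(a,b)=ab\,\chi\big(a^2+\rho(b)\big),\qquad\phi(a)=a\chi(a^2).$$
Then $\Lambda(a,b)=\phi(a)b$ for $|b|\le\epsilon$, and $\phi(a)=0$ for $|a|\le\epsilon$. Also $\Lambda(1,1)=1$.

Put $p=a^2+\rho(b)$. Where $p\ge\epsilon^2$, each of $|a|,|b|,\|\nabla p\|$ is at most $2\sqrt p$, and $\|\nabla^2p\|\le2$. Moreover, $|p\chi'(p)|+|p^2\chi''(p)|\le C/\log(1/\epsilon)$. By the product rule, we can fix an absolute constant $\epsilon$ for which
$$\Big\|\nabla^2\Lambda-\chi(p)\begin{pmatrix}0&1\\1&0\end{pmatrix}\Big\|\le\frac1{40}.\tag{6}$$

#### Step 2: The hard distribution

Let $K=\lceil8\sqrt m/\epsilon\rceil$, $n=\lceil C\log(qT)\rceil$ and $T_0=K\lfloor T/(3K)\rfloor$. Since $m\le cT$, we have $T_0\ge T/6$, and $T_0/K^2$ exceeds any constant required below.

Let $\mathcal Z$ be the product of $2K$ unit balls of $\mathbb R^n$, with points $z=(y_j,y_j')_{j\le K}$. Draw $v_j,w_j$ independently and uniformly from $\{\pm n^{-1/2}\}^n$, and write
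$$a_j=\langle v_j,y_j\rangle,\qquad b_j=\langle w_j,y'_j\rangle .$$
Given these, draw independent $\zeta_{t,j}\in\{\pm n^{-1/2}\}^n$ with independent coordinates and mean $w_j/K$. Set $\xi_{t,j}=K\zeta_{t,j}-w_j$. For any $\xi=(\xi_j)_{j\le K}$, define
$$E_\xi(z)=\sum_j\omega(\Sigma_j)\,\phi(a_j)\,\langle\xi_j,y_j'\rangle,\qquad\Sigma_j=\sum_{i>j}\rho(a_i).$$

The unscaled losses are, in order:

- $T_0$ *warm-up* rounds with $g_t=\frac1{40}\|z\|^2$;
- $T_0$ *planting* rounds with $g_t=\frac12\|z\|^2-\sum_j\Lambda(a_j,b_j)-E_{\xi_t}(z)$;
- *phases* $j=1,\dots,K$ of $T_0/K$ rounds each, with $g_t=K\big[\frac12(1-a_j)^2-\frac14\rho(b_j)\big]$;
- zero in any remaining rounds.

#### Step 3: Feasibility and the comparator

By Taylor's theorem, $|\phi|,|\phi'|,|\phi''|\le C\rho$ on $[-1,1]$. Also $\|\nabla\Sigma_j\|=2\sqrt{\Sigma_j}$ and $\|\nabla^2\Sigma_j\|\le2$. The $j$th term of $E_\xi$ and its first two derivatives are therefore bounded by $C\rho(a_j)\|\xi_j\|\mathbf 1\{\Sigma_j<1\}$. Since $\sum_{j:\Sigma_j<1}\rho(a_j)\le2$,
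$$|E_\xi|,\ \|\nabla E_\xi\|,\ \|\nabla^2E_\xi\|\le C\max_j\|\xi_j\|.\tag{7}$$
Consequently $|g_t|,\|\nabla g_t\|,\|\nabla^2g_t\|\le C_1K$ for an absolute constant $C_1$.

Let $\mathcal G$ be the event that, for every $j$, all partial sums of $\xi_{t,j}$ over the planting rounds have norm at most $3K\sqrt{T_0}$. Fix $j$ and condition on $w_j$. Let $Y_l$ be the largest squared partial sum in coordinate $l$, divided by $K^2T_0/n$. The maximal Hoeffding inequality gives $\Pr[Y_l\ge y]\le2e^{-y/2}$, so $\mathbb Ee^{Y_l/4}\le3$. By independence, $\Pr[\sum_lY_l>9n]\le e^{-n}$. Thus $\Pr[\mathcal G]\ge1-Ke^{-n}$.

The function $E_\xi$ is linear in $\xi$. On $\mathcal G$, (7) therefore bounds the value, gradient and Hessian of the noise in each prefix sum $G_t=\sum_{i\le t}g_i$ by $T_0/40$. The warm-up curvature $T_0/20$ absorbs this noise and the error in (6).

The rest of the Hessian is block diagonal, and it is positive semidefinite outside the planes $(a_j,b_j)$. During planting, its block on each such plane is a non-negative multiple of $\left(\begin{smallmatrix}1&-\chi\\-\chi&1\end{smallmatrix}\right)\succeq0$. After planting, if a fraction $\theta\in[0,1]$ of phase $j$ has elapsed, the block is at least
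$$T_0\begin{pmatrix}1+\theta&-\chi\\-\chi&1-\theta/2\end{pmatrix}\succeq0,$$
because $(1+\theta)(1-\theta/2)\ge1$. So on $\mathcal G$, every $G_t$ is convex.

Bounding each block separately also gives, on $\mathcal G$,
$$|G_t|\le CKT,\qquad\|\nabla G_t\|\le C\sqrt K\,T.\tag{8}$$
At $z^*=(v_j,w_j)_{j\le K}$ we have $a_j=b_j=1$ and $\|z^*\|^2=2K$. Hence, on $\mathcal G$,
$$G_T(z^*)\le T_0\Big(\frac K{20}-\frac{(1-\epsilon)^2K}4+\frac1{40}\Big)\le-\frac{KT}{48}.\tag{9}$$

#### Step 4: The learner does not find the valleys

Stage $0$ consists of the first $2T_0$ rounds, and stage $j\ge1$ is phase $j$. Call a point *safe* in stage $j$ if $|a_i|<\epsilon$ for all blocks $i>j$ and $|b_i|<\epsilon$ for all blocks $i\ge j$.

Near a safe point of stage $0$, every planting loss equals $\frac12\|z\|^2$. Near a safe point of stage $j\ge1$, the loss of phase $j$ equals $\frac K2(1-a_j)^2$, and planting loss $t$ equals
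$$\tfrac12\|z\|^2-\sum_{i<j}\Big[\Lambda(a_i,b_i)+\omega\Big(\sum_{i<l\le j}\rho(a_l)\Big)\phi(a_i)\langle\xi_{t,i},y_i'\rangle\Big]-K\phi(a_j)\langle\zeta_{t,j},y_j'\rangle .$$
The vector $w_j$ has cancelled from this expression.

Fix the learner's coins. Consider a *simulated run* that uses these formulas at all points, and answers queries on warm-up losses and earlier phases truthfully. In this run, the set $\mathcal M$ of planting rounds retained after stage $0$ is deterministic, and $|\mathcal M|\le m$. Every point played or queried in stage $j$ is a function of
$$\mathcal I_j=\Big((v_i,w_i,\zeta_{\cdot,i})_{i<j},\ v_j,\ (\zeta_{t,j})_{t\in\mathcal M}\Big),$$
where $\mathcal I_0$ is empty.

Given $\mathcal I_j$, the vectors $v_i,w_i$ with $i>j$ are uniform, and $w_j$ has independent coordinates. Let $\bar w_j$ be its conditional mean. By Bayes' rule, each coordinate of $\sqrt n\,\bar w_j$ equals $\tanh(Z\operatorname{artanh}(1/K))$, where $Z$ is the sum of the observed signs in that coordinate. Since $\mathbb EZ^2\le m+m^2/K^2\le2m$,
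$$\mathbb E\|\bar w_j\|^2\le8m/K^2\le\epsilon^2/8 .$$

The quantity $\|\bar w_j\|^2$ is an average of $n$ independent variables in $[0,1]$. By Hoeffding's inequality, $\|\bar w_j\|\le\epsilon/2$ except with probability $e^{-cn}$. A second application, conditional on $\mathcal I_j$, shows that a given point violates a given safety constraint with probability at most $Ce^{-cn}$.

There are at most $(q+1)T$ points and $2K$ constraints for each. By the choice of $n$, all simulated points are safe with probability at least $1-1/T$. On that event the true and simulated runs coincide, by induction over the queries, and every loss the learner incurs is non-negative.

In all cases the regret against $z^*$ is at least $-2C_1KT$. As $T\ge1/c$ is large, (9) gives
$$\mathbb E\Big[\sum_tg_t(z_t)-G_T(z^*)\ \Big|\ \mathcal G\Big]\ge\frac{KT}{100},\tag{10}$$
where $z_t$ denotes the learner's play.

#### Step 5: Scaling

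For $\lambda,r>0$, take $\mathcal X=r\mathcal Z$ and
$$f_t(x)=\frac{s_t-s_{t-1}}2\|x\|^2+\frac{\lambda r^2}T\,g_t(x/r).$$
Queries to $f_t$ and $g_t$ are equivalent. On $\mathcal G$, the sequence meets all our assumptions provided that
$$\lambda\le\frac{\beta T}{2C_1K},\qquad r=\min\Big\{\frac D{\sqrt{8K}},\ \frac{LT}{2C_1K\lambda}\Big\}.$$
If also $\lambda\ge200s_T$, then by (10) some such sequence has expected regret at least
$$Kr^2\Big(\frac\lambda{100}-s_T\Big)\ge c\min\Big\{\lambda D^2,\ \frac{L^2T^2}{\lambda K}\Big\}.$$

The interval $[200s_T,\ \beta T/(2C_1K)]$ is non-empty because $m\le c\kappa_T^2$. Choose the $\lambda$ in it that is nearest to $LT/(D\sqrt K)$. The upper endpoint, an interior point and the lower endpoint give the first, second and third terms of $M_T(m)$ respectively, up to constants. ∎

### B.2 Proof of Theorem 4

We add decoys so that each global query either avoids the hidden part of the losses or reduces to a convex problem there.

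#### Step 1: The decoys

Let $T'=\lfloor T/3\rfloor$, and take the losses $g_1,\dots,g_{T'}$ constructed above for horizon $T'$. Let $\pi$ range over the vectors in $\{0,\pm1\}^T$ with at most $m+1$ nonzero entries.

In dimension $O(m\log T)$, choose vectors $p_\pi$ of norm $3$ such that all the points $\pm p_\pi$ are at mutual distance at least $3$. Scaled random sign vectors have this property with positive probability. For $e$ in the ball of radius $4$, put
$$J_t(e)=\sum_\pi\pi_t\big[\omega(\|e-p_\pi\|^2-1)+\omega(\|e+p_\pi\|^2-1)\big].$$
The bumps have disjoint supports. For $\|e\|\le1$ we have $J_t(e)=0$ and $J_t(e\pm p_\pi)=\pi_t$.

Draw independent uniform signs $\tau_t$. On points $x=(z,e)$, use the following three parts of $T'$ rounds each, followed by zero losses:
$$\begin{aligned}
\text{I.}\quad&\hat g_t=\tfrac1{200}\|x\|^2;\\
\text{II.}\quad&\hat g_t=\alpha_tC_2\|e\|^2+A\alpha_t\tau_tJ_t(e),&&\alpha_t=\min\{K,(1+\tfrac1{C_3m})^{t-T'}\};\\
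\text{III.}\quad&\hat g_t=\omega(\|e\|^2)\,g_{t-2T'}(z)+A\alpha_t\tau_tJ_t(e),&&\alpha_t=K.
\end{aligned}$$
The absolute constants $C_2\ge1$, $A$ and $C_3$ are chosen in that order. Since $m\le cT/\log T$, we have $\alpha_t=K$ throughout the second half of Part II. All values, gradients and Hessians are $O(K)$.

#### Step 2: The prefix sums are convex

Work on $\mathcal G$. By convexity of $G_t$ and (8), the Hessian of $\omega(\|e\|^2)G_t(z)$ in a direction $(\dot z,\dot e)$ is at least
$$-CT'\big(\sqrt K\|\dot z\|\|\dot e\|+K\|\dot e\|^2\big)\ge-\tfrac{T'}{100}\|\dot z\|^2-CKT'\|\dot e\|^2 .$$
Part I covers the first term. Half of the curvature from Part II covers the second, once $C_2$ is large.

The decoys up to round $t$ depend only on $e$, and their Hessian has norm at most $CA(m+1)\alpha_t$. Let $S$ be the sum of $\alpha_i$ over the rounds $i\le t$ of Part II. The growth rule gives $\alpha_t\le2+S/(C_3m)$. The unused curvature in $e$ is at least $T'/100+S$, which covers the decoys when $C_3$ is large and $c$ is small.

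#### Step 3: Global queries

Scale as in Step 5 above. In unscaled coordinates, a global query minimizes
$$O(x)=\sum_tc_t\hat g_t(x)+\gamma\|x\|^2-\langle\sigma,x\rangle .$$
The sum ranges over at most $m+1$ rounds of Parts II and III, since all isotropic quadratics can be absorbed into $\gamma$.

Put $\alpha=\sum_t|c_t|\alpha_t$. If $\alpha=0$, the query involves no hidden data, so assume $\alpha>0$. Apart from its decoys, the sum has value and Hessian bounded by $C_4\alpha$, where $C_4$ does not depend on $A$ or $C_3$. Set $A=12C_4$ and $U=\{(z,e):\|e\|\le1\}$.

On $\{\|e\|\ge1\}$, the objective does not depend on $(v,w,\zeta)$. Let $x^{\rm off}$ be its lexicographically first minimizer there. The oracle returns $x^{\rm off}$ whenever that point is a global minimizer.

*Case 1: $\gamma\le C_4\alpha$.* Choose $\pi_t=-\tau_t\operatorname{sign}(c_t)$. For $(z,e)\in U$,
$$\tfrac12O(z,e+p_\pi)+\tfrac12O(z,e-p_\pi)-O(z,e)\le2C_4\alpha+9\gamma-A\alpha<0 .$$
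No point of $U$ is a minimizer, so the answer is $x^{\rm off}$.

*Case 2: $\gamma>C_4\alpha$.* The decoys vanish on $U$, so $O$ is strictly convex there. In the simulated run, let $\tilde x$ be the lexicographically first minimizer of the simulated objective over $U$. Return the better of $\tilde x$ and $x^{\rm off}$, preferring $x^{\rm off}$ in a tie.

If the $z$-component of $\tilde x$ is safe, the true and simulated objectives agree near $\tilde x$. It is then a local minimizer of $O$ on $U$, and hence the unique minimizer there. So the simulated answer is the true one.

#### Step 4: Concluding

Fix the signs $\tau_t$ together with the learner's coins, and include the points $\tilde x$ in the union bound of B.1, Step 4. Each is a function of the relevant $\mathcal I_j$. With probability at least $1-C/T$, the runs coincide and the learner's losses, apart from decoys, are non-negative.

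The decoy loss in round $t$ has mean zero given $\mathcal G$, because $\tau_t$ is independent of $\mathcal G$ and the play in that round jointly. By (9), the comparator $(z^*,0)$ has total loss at most $KT'/100-KT'/48$. The expected regret against it given $\mathcal G$ is therefore at least $cKT$. The domain has diameter $O(\sqrt K)$, so Step 5 of B.1 applies with different constants. ∎

### B.3 Proof of Corollary 5

**Lower bounds.** Charikar et al. (2026, Appendix B) prove the following. If $0\le s_t-s_{t-1}\le L/(2D)$ for all $t$, then every learner, even with full information, has worst-case expected regret at least $\frac3{1024}\mathrm{OPT}_T$ on an interval of length $D$. Their losses are $L$-Lipschitz quadratics with second derivatives $s_t-s_{t-1}$.

For a regular schedule these losses are $\beta$-smooth. Together with Theorem 3, this gives both lower bounds.

**Upper bounds.** By the AM–GM inequality,
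$$\mathrm{OPT}_T\ge2LD-s_1D^2\ge LD,\qquad\mathrm{OPT}_T+s_TD^2\ge2LD\sqrt T.\tag{11}$$
After enlarging the constant in its buffer bound, Algorithm 1 makes at most $2m$ queries per round. Regularity gives $s_t\ge\beta t/\kappa_T$, so part 1 follows from Theorem 1 with $\kappa=\kappa_T$.

For part 2, choose $\gamma^*>0$ with $\Psi_T(\gamma^*)\le2\,\mathrm{OPT}_T$. For every $\gamma'\ge0$,
$$\Psi_T(\gamma^*+\gamma')\le2\,\mathrm{OPT}_T+D^2\gamma'.$$
The ratio $t/(s_t+\gamma)$ is non-decreasing in $t$. Theorem 2 with $\gamma=\gamma^*+\gamma'$ therefore gives
$$\mathfrak R_T(m)\le C\Big(\mathrm{OPT}_T+D^2\gamma'+\frac{L^2T^2}{(s_T+\gamma')\sqrt m}\Big).$$
The choices $\gamma'=LT/(Dm^{1/4})$ and $\gamma'=0$ give the second and third terms of $M_T(m)$, with no logarithm.

For the first term, let $\kappa=c\sqrt m/\log^{5/2}2m$. If $\kappa\ge1$, apply Theorem 1 with $\gamma=\gamma^*+\beta T/\kappa$. Otherwise $m$ is bounded by an absolute constant, and we use online gradient descent on the linearized losses. Its regret is at most $LD\sqrt T+\beta D^2T/2$, which is $O(\mathrm{OPT}_T+\beta D^2T)$ by (11) and $s_T\le\beta T$. ∎
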